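# Fast Mixing of the Ball Walk and the Brunn–Minkowski Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Abbasi-Yadkori (2016) that BallWalk mixes fast on the image of a convex set under a Lipschitz measure-preserving mapping. The proof applies the Brunn–Minkowski inequality directly to level sets of the transition probability. It needs no localization, conductance or laziness. We obtain the stated bound for all sufficiently small errors. For arbitrary errors we obtain it with a factor that depends on the inverse mapping, and a counterexample shows that such a factor is necessary.

## 1 Introduction

Much less is known about random walks in non-convex spaces than in convex ones. Kannan et al. (1997) analyzed BallWalk in convex bodies, and Chandrasekaran et al. (2010) extended the analysis to star-shaped bodies. Abbasi-Yadkori et al. (2016) studied Hit-and-Run on biLipschitz measure-preserving images of convex sets, under a curvature condition. Abbasi-Yadkori (2016) then stated a mixing bound for BallWalk on Lipschitz measure-preserving images, with a sketch that omits the conductance estimate. That theorem is our subject. In related work, Diaconis et al. (2011) treat small step sizes on a fixed Lipschitz domain by spectral methods, and Vempala and Wibisono (2026) analyze a different sampler under Poincaré and volume growth assumptions.

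The 2016 sketch, like the complete proof for star-shaped bodies, has three stages:

1. an isoperimetric inequality for partitions into three sets, proved by reduction to one dimension (Dyer and Frieze, 1991);
2. a lower bound on the $s$-conductance;
3. the convergence theorem of Lovász and Simonovits (1993) for lazy chains.

We replace all three by one lemma and a short induction. Apart from standard facts of calculus and topology, the only input is the Brunn–Minkowski inequality (see Gardner, 2002): for Borel sets $A,B,E\subset\mathbb R^n$ and $0<\tau<1$,

$$
(1-\tau)A+\tau B\subset E\quad\Longrightarrow\quad \operatorname{vol}(E)\ge \operatorname{vol}(A)^{1-\tau}\operatorname{vol}(B)^{\tau}. \tag{1}
$$

Several ideas are borrowed. The level sets and the square-root potential are those of the evolving set method of Morris and Peres (2005); see Montenegro (2006) for non-lazy chains. Discarding small sets at an additive cost comes from Lovász and Simonovits (1993). Using (1) to obtain expansion in terms of the diameter appears in Bobkov (1999). Removing a boundary layer and comparing nearby balls are standard in analyses of BallWalk. What we add is the observation that two level sets already satisfy the inclusion in (1), so no intermediate stage is needed.

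BallWalk with radius $r$ on a set $\Omega'$ proposes a uniform point of the closed ball $B(y,r)$ around its position $y$. It moves there if the point lies in $\Omega'$, and otherwise stays at $y$. Write $P_y$ for the law of one step from $y$, and $\sigma_t$ for the law at time $t$. The proposal is symmetric, so the uniform distribution $\sigma$ on $\Omega'$ is stationary.

Let $\Omega\subset\mathbb R^n$ be an open convex set of diameter $D$ with $\operatorname{vol}_{n-1}(\partial\Omega)/\operatorname{vol}(\Omega)\le R$. Let $\Omega'=g(\Omega)$, where $g$ is one-to-one, differentiable and $L$-Lipschitz on $\Omega$, and its Jacobian matrix satisfies $\det\nabla g=1$. Thus $g$ preserves volume.

These are the assumptions of Abbasi-Yadkori (2016). Injectivity is used there implicitly, to carry partitions and their volumes from $\Omega$ to $\Omega'$, and taking $\Omega$ open changes only a null set. That paper prints the ratio above but describes it in words as the ratio of $\Omega'$. Section 2 shows that the other reading only replaces $R$ by $2LR$.

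The singular values of $\nabla g$ are at most $L$ and have product one, so

$$
\Lambda:=\sup_{x\in\Omega}\|\nabla g(x)^{-1}\|\le L^{n-1}.
$$

**Theorem 1.** *Suppose that $\sigma_0\le M\sigma$. For all $r>0$ and $t\ge0$, the total variation distance satisfies*

$$
d_{tv}(\sigma_t,\sigma)\le 4M\Lambda Rr+M\exp\Big(-\frac{r^2t}{10^5\,nL^2D^2}\Big).
$$

*There is an $r_0=r_0(\Omega,g)>0$ such that the first term can be dropped when $r\le r_0$. In particular, $d_{tv}(\sigma_t,\sigma)\le\epsilon$ in both of the following cases:*

*(a) $\epsilon\le r_0$, $\;r=\epsilon$, and $\;t\ge10^5\,nL^2D^2\,\epsilon^{-2}\log(M/\epsilon)$;*

*(b) $\epsilon>0$ is arbitrary, $\;r=\epsilon/(8M\Lambda R)$, and $\;t\ge10^7\,n(LDRM\Lambda)^2\,\epsilon^{-2}\log(2M/\epsilon)$.*

The 2016 theorem asserts that $O(\epsilon^{-2}\log(1/\epsilon))$ steps of radius $O(\epsilon)$ suffice, with hidden factors polynomial in $D,L,R,M,n$. Part (a) is this assertion with the big-O understood as $\epsilon\to0$, although our threshold $r_0$ is very small.

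Part (b) covers every $\epsilon$. Its factors are polynomial in the original parameters in each fixed dimension. For biLipschitz mappings they are polynomial in $n$ as well, once both Lipschitz constants are counted. This includes the smooth incompressible flows considered in that paper.

One could also read the 2016 theorem as promising a single polynomial in $D,L,R,M,n$ that works for all $\epsilon$ at once. **In that reading it is false**, as Theorem 3 shows.

We now prove Theorem 1. Put

$$
\delta=\Lambda Rr,\qquad \tau=\frac{r}{3\sqrt n\,LD},\qquad \gamma=\frac{\tau^2}{10^4}.
$$

**The walk away from the boundary.** Consider the convex set $C=\{x\in\Omega: d(x,\partial\Omega)>\Lambda r\}$. The level surfaces of $d(\cdot,\partial\Omega)$ in $\Omega$ bound convex subsets of $\Omega$, so their areas are at most that of $\partial\Omega$. Integrating over the levels up to $\Lambda r$ gives $\sigma(g(C))\ge1-\delta$.

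No proposal from a point $g(x)$ with $x\in C$ is rejected. Indeed, by invariance of domain $\Omega'$ is open and $g^{-1}$ is continuous, so $g^{-1}$ is differentiable with derivative of norm at most $\Lambda$. Follow a segment of length $r$ from $g(x)$. As long as it stays in $\Omega'$, it stays in the compact subset $g(B(x,\Lambda r))$ of $\Omega'$, and so it never exits.

Let $\omega_n$ be the volume of the unit ball. A line parallel to $y-y'$ meets $B(y,r)\setminus B(y',r)$ in length at most $|y-y'|$. Hence, for $y,y'\in g(C)$ and every Borel set $S\subset\Omega'$,

$$
|P_y(S)-P_{y'}(S)|\le\frac{\omega_{n-1}}{\omega_n}\,\frac{|y-y'|}{r}\le\frac{\sqrt n\,|y-y'|}{r}. \tag{2}
$$

The last step holds because the unit ball contains a cylinder of height $2/\sqrt n$ and radius $\sqrt{1-1/n}$, and $(1-1/n)^{(n-1)/2}\ge 1/2$.

**Level sets.** For a Borel set $S\subset\Omega'$, define

$$
p=\sigma(S),\qquad S_\lambda=\{y\in\Omega':P_y(S)>\lambda\},\qquad m(\lambda)=\sigma(S_\lambda).
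$$

The function $m$ is non-increasing. Integrating $P_y(S)=\int_0^1\mathbf 1\{y\in S_\lambda\}\,d\lambda$ against $\sigma_t$ and against $\sigma$ gives

$$
\sigma_{t+1}(S)=\int_0^1\sigma_t(S_\lambda)\,d\lambda,\qquad p=\int_0^1m(\lambda)\,d\lambda. \tag{3}
$$

**Lemma 2.** *If $4\delta<p\le1/2$, then $\int_0^1\sqrt{m(\lambda)}\,d\lambda\le(1-\gamma)\sqrt p$. There is an $r_0>0$ such that, for $r\le r_0$, this holds whenever $0<p\le1/2$.*

*Proof.* By (3),

$$
\psi:=1-\int_0^1\sqrt{m/p}\;d\lambda=\frac12\int_0^1\Big(\sqrt{m/p}-1\Big)^2d\lambda. \tag{4}
$$

We must show that $\psi\ge\gamma$, so we look for an interval on which $m$ stays away from $p$.

Let $4\delta<p\le1/2$. Then $C$ is nonempty, so $\Omega'$ contains a ball of radius $r$. Thus $r\le LD$ and $\tau<1$. Moving $x\in C$ to $(1-\tau)x+\tau x'$, where $x'\in C$, moves its image by at most $\tau LD$. By (2), this changes $P_{g(x)}(S)$ by at most $1/3$. Therefore

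$$
(1-\tau)\big(C\cap g^{-1}S_{2/3}\big)+\tau C\;\subset\;C\cap g^{-1}S_{1/3}.
$$

Put $a=\sigma(g(C)\cap S_{2/3})$, $b=\sigma(g(C)\cap S_{1/3})$ and $c=\sigma(g(C))\ge7/8$. Then (1) says that $b\ge a^{1-\tau}c^\tau$.

Let $\eta=\tau/12$. We claim that $m(2/3)\le(1-\eta)p$ or $m(1/3)\ge(1+\eta)p$. If both fail, then $a\ge m(2/3)-\delta\ge p/2$ and $a\le m(1/3)\le5/8$. This gives the contradiction

$$
2\eta p>m(1/3)-m(2/3)\ge b-a\ge\tau a\log\frac ca\ge\frac{\tau p}{2}\log\frac75>2\eta p.
$$

So $|\sqrt{m/p}-1|\ge\eta/3$ throughout $[2/3,1]$ or throughout $[0,1/3]$. By (4), $\psi\ge\eta^2/54\ge\gamma$, which is the first assertion.

For the second, let $0<p\le4\delta$, with $r$ small enough that $\tau<1$ and $4\delta<1$. Define $\kappa$, which does not depend on $r$, by

$$
2\kappa=\operatorname{vol}(\Omega)/\operatorname{vol}\big(B(0,3\sqrt nLD)\big).
$$

For $x\in\Omega$, the set $E=g((1-\tau)x+\tau\Omega)$ contains $g(x)$, has diameter at most $r$, and has volume $2\kappa\operatorname{vol}(B(0,r))$. From any point of $E$, the walk therefore moves to a uniform point of $E$ with probability $2\kappa$. Hence $P_y(S)$ varies by at most $1-2\kappa$ over $y\in E$, and

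$$
(1-\tau)\,g^{-1}S_{1-\kappa}+\tau\Omega\;\subset\;g^{-1}S_\kappa .
$$

By (1), $m(\kappa)\ge m(1-\kappa)^{1-\tau}$. It follows that $m(1-\kappa)\le p^{1+\tau/2}$ or $m(\kappa)\ge p^{1-\tau/2}$. In both cases (4) gives

$$
\psi\ge\frac\kappa2\big(1-p^{\tau/4}\big)^2\ge\frac\kappa2\big(1-(4\delta)^{\tau/4}\big)^2.
$$

Both $\tau$ and $\delta$ are proportional to $r$. As $r\to0$, the right side is asymptotic to $\kappa\tau^2\log^2(4\delta)/32$, which eventually exceeds $\gamma$. ∎

**Induction.** Let $s=4\delta$, or $s=0$ if $r\le r_0$. We show that for every Borel set $S\subset\Omega'$,

$$
|\sigma_t(S)-\sigma(S)|\le M\Big(s+e^{-\gamma t}\sqrt{\sigma(S)}\Big). \tag{5}
$$

Stationarity gives $\sigma_t\le M\sigma$, and $M\ge1$, so the left side is at most $M\sigma(S)$. This settles the case $t=0$ and the case $\sigma(S)\le s$. The left side is the same for $S$ and its complement, so in passing from $t$ to $t+1$ we may assume $s<p\le1/2$. By (3), the induction hypothesis for the sets $S_\lambda$, and Lemma 2,

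$$
|\sigma_{t+1}(S)-\sigma(S)|\le M\int_0^1\Big(s+e^{-\gamma t}\sqrt{m(\lambda)}\Big)d\lambda\le M\Big(s+e^{-\gamma(t+1)}\sqrt p\Big).
$$

This proves (5). Since $\gamma\ge r^2/(10^5nL^2D^2)$, Theorem 1 follows. ∎

The proof is now complete. Section 2 concerns only the formulation of the theorem.

### 1.1 Notation

We write $\|\cdot\|$ for the operator norm, $I$ for the identity matrix, and $\operatorname{vol}_{n-1}$ for $(n-1)$-dimensional Hausdorff measure. The isoperimetric ratio of a set $K$ is $\operatorname{vol}_{n-1}(\partial K)/\operatorname{vol}(K)$. All cubes are parallel to the axes. In Section 2, big-O notation hides only absolute constants.

## 2 Surface Area and Slow Mixing under Lipschitz Mappings

First we compare the two readings of $R$. The mapping $g$ is a homeomorphism between bounded open sets, so its Lipschitz extension to the closure maps $\partial\Omega$ onto $\partial\Omega'$. As $h\to0$, the points of $\Omega$ within distance $h$ of $\partial\Omega$ have volume $h\operatorname{vol}_{n-1}(\partial\Omega)+o(h)$. Their images lie within distance $Lh$ of $\partial\Omega'$.

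If a closed set $F\subset\mathbb R^n$ is a Lipschitz image of a bounded subset of $\mathbb R^{n-1}$, then its $h$-neighborhood has volume $2h\operatorname{vol}_{n-1}(F)+o(h)$ (Federer, 1969, Theorem 3.2.39). Taking $F=\partial\Omega'$ gives

$$
\operatorname{vol}_{n-1}(\partial\Omega)\le2L\operatorname{vol}_{n-1}(\partial\Omega').
$$

So if $R$ bounds the isoperimetric ratio of $\Omega'$, Theorem 1 holds with $2LR$ in place of $R$.

Next we show that $\Lambda$ cannot be removed from part (b) under either reading.

**Theorem 3.** *Let $k$ be a sufficiently large integer and let $N=2^k$. There are a box $\Omega\subset\mathbb R^n$, a smooth volume-preserving diffeomorphism $g$ of $\mathbb R^n$, and an initial law $\sigma_0\le2\sigma$ with the following properties. The quantities $n,D,L$ and the isoperimetric ratios of both $\Omega$ and $\Omega'=g(\Omega)$ are at most $N^4$. Yet for every radius $r>0$ and every $t$,*

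$$
d_{tv}(\sigma_t,\sigma)\ge\tfrac12-tN^{1-k}.
$$

Reaching error $1/4$ thus takes at least $N^{k-1}/4$ steps. For large $k$, this exceeds any fixed polynomial in $D,L,R,M,n$.

*Proof.* We use shears at $k$ scales to make $\Omega'$ very sparse near a hyperplane that bisects it.

**The mapping.** Let $n=1+k^2(k+1)$. A point of $\mathbb R^n$ consists of a coordinate $z$ and $k^2$ blocks of the form $(x_0,\dots,x_k)$. Take $\Omega=(-1,1)\times(0,1/4)^{n-1}$. Its diameter and isoperimetric ratio are $O(n)$.

Let $T(v)=2\,d(v,\mathbb Z)$ be the tent function. If $v$ is uniform modulo one, then so is $T(v)$. Convolving $T$ with a narrow even bump gives a smooth $1$-periodic function $\varphi$ with $0\le\varphi\le1$ and $|\varphi'|\le2$, which equals $T$ outside a set of measure at most $1/(4k)$ per period. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, with $|\chi'|\le2$.

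The mapping $g$ fixes $z$ and sends each block to $(y_0,\dots,y_k)$, where

$$
y_k=x_k,\qquad y_i=x_i+N^{-i}\chi(N^{i-1}z)\,\varphi(N^{i+1}x_{i+1})\quad(0\le i<k). \tag{6}
$$

This system is triangular with unit diagonal, so $g$ is a diffeomorphism with $\det\nabla g=1$.

**The parameters.** We have

$$
\nabla g=\begin{pmatrix}1&0\\ w&I\end{pmatrix}\begin{pmatrix}1&0\\0&I+U\end{pmatrix}.
$$

Here $|w|\le2\sqrt n/N\le1$, and $U$ is supported on the superdiagonal with entries of size at most $2N$. Thus $L=O(N)$.

For $|z|\le1$, let $q$ be the number of indices $0\le i<k$ with $N^{i-1}|z|<2$. Then $U^{q+1}=0$ and $N^{q-2}|z|<2$. Summing the Neumann series and using $2^q\le N$, we get

$$
\|(\nabla g)^{-1}\|\le4(2N)^q\le4N^{q+1}\le\min\big\{8N^3/|z|,\;4N^{k+1}\big\}.
$$

Since $\det\nabla g=1$, the mapping stretches $(n-1)$-dimensional volume by a factor of at most $\|(\nabla g)^{-1}\|$. On each face of $\Omega$, either $|z|=1$ or $z$ is uniform on $(-1,1)$. The average stretch over a face is therefore $O(N^3\log N^k)=O(k^2N^3)$. Hence the isoperimetric ratio of $\Omega'$ is $O(nk^2N^3)$, which is at most $N^4$ for large $k$.

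**Sparsity.** We claim that for $0\le j\le k$ and every cube $Q$ of side $N^{-j}$,

$$
\operatorname{vol}\big(Q\cap\Omega'\cap\{|z|\le N^{2-j}\}\big)\le N^{-k}\operatorname{vol}(Q). \tag{7}
$$

Take a uniform point of $Q$ and condition on a value of $z$ with $|z|\le N^{2-j}$. Consider one block, and condition also on its coordinates $y_i$ with $i\ne j$. Put $v_i=N^ix_i$, where $(x_0,\dots,x_k)$ is the preimage of the block.

By (6), $v_j$ equals $N^jy_j$ minus a constant, so it is uniform modulo one. For $i<j$ the cutoff $\chi$ equals one, and so

$$
v_i=N^iy_i-\varphi(v_{i+1}).
$$

With $T$ in place of $\varphi$, this recursion would make each of $v_j,\dots,v_0$ uniform modulo one. By a union bound, the two recursions agree except with probability at most $j/(4k)\le1/4$. Thus $x_0=v_0$ lies in $(0,1/4)$ with probability at most $1/2$.

Membership in $\Omega'$ requires this event in all $k^2$ blocks, and the blocks are independent given $z$. Since $2^{-k^2}=N^{-k}$, this proves (7).

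**Slow mixing.** Under $\sigma$, the coordinate $z$ is uniform on $(-1,1)$. Let $\sigma_0$ be $\sigma$ conditioned on $z<0$, so that $\sigma_t\le2\sigma$ for all $t$. It is enough to show that each step crosses from $\{z<0\}$ to $\{z\ge0\}$ with probability at most $N^{1-k}$.

Suppose that $r<N^{1-k}$. A crossing must start in $\{-r\le z<0\}$, and this set has $\sigma_t$-measure at most $r$.

Suppose that $r\ge N^{1-k}$, and let $j\ge0$ be the least integer with $N^{1-j}\le r$. Then $j\le k$ and $\min\{r,1\}\le N^{2-j}$, so a crossing must land in $\Omega'\cap\{|z|\le N^{2-j}\}$. Tile $\mathbb R^n$ by cubes of side $N^{-j}$. Their diameter is at most $r\sqrt n/N\le r/n$, so the cubes that meet the proposal ball lie in the concentric ball of radius $(1+1/n)r$. By (7), the crossing probability from any point is at most $(1+1/n)^nN^{-k}\le N^{1-k}$. ∎

In this example $\Lambda\le4N^{k+1}$, so the mixing time is at least $\Lambda^{1-o(1)}$. The isoperimetric inequality derived in the 2016 sketch does hold for this $\Omega'$. What fails, uniformly in the parameters, is the omitted passage from isoperimetry to conductance.
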